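# The Exact Information Margin for Estimating Noiseless Linear Systems Under Exponential-Family Observations

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine how much directed information guarantees a vanishing mean-square estimation error for a noiseless linear system with zero input and all eigenvalues outside the unit circle. We work under the assumptions of Li *et al.*: a strongly log-concave cumulative likelihood, a semi-log-concave prior, and a bounded posterior condition number. Their sufficiency theorem asserts that any rate above the expansion rate $R_{\exp}$ is enough. We show that this is false. For exponential-family sensors whose statistic has a linear subspace as its support, the exact worst-case threshold is
$$R_{\exp}+n\,\mu_n\,\frac{\mu_1-\mu_2}{\mu_2-\mu_n},$$
where $\mu_1\ge\dots\ge\mu_n$ are the logarithms of the eigenvalue moduli. The added margin is zero if $\mu_1=\mu_2$, and infinite if $n=1$ or $\mu_1>\mu_2=\mu_n$. For rapidly decaying priors we also obtain an error exponent, which is attained in the plane. Outside exponential families no finite margin suffices, even for a multiple of the identity. The sufficiency proof rests on the fact that a bounded condition number makes the posterior mean a quasiconformal function of the sufficient statistic.

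**Index Terms**—Directed information, sensing, exponential families, log-concavity, quasiconformal maps.

## I. Introduction

Data-rate theorems tie the control of an unstable linear plant to its expansion rate $R_{\exp}$, the sum of the logarithms of the unstable eigenvalue moduli [1], [2]. Over noisy links, however, an average information rate need not control second moments [3].

Li, Liu, Xiong, Xu and Liu [4] recently studied the corresponding question for a prescribed sensor. They proved that a bounded mean-square error requires a directed information rate of at least $R_{\exp}$. Their Theorem 3 states that, under three regularity assumptions, any larger rate drives the error to zero. The extended version [5] gives a sufficient condition that adds a posterior non-Gaussianity rate to $R_{\exp}$, under a uniform regularity hypothesis on the posterior covariance.

A gap remains in the argument of [4]. The posterior covariance $\Sigma_t$ is random. Excess information gives $\mathbb E\log\det\Sigma_t\to-\infty$, whereas convergence requires $\mathbb E\operatorname{tr}\Sigma_t\to0$. A sensor might be extremely precise on most trajectories and imprecise on the rest. The question is whether the three assumptions forbid this, and at what rate.

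We answer it for plants with zero input and only strictly unstable modes. For general sensors the assumptions do not forbid it (Theorem 2). For the exponential-family sensors of Definition 1, they forbid it above $R_{\exp}+\Delta(A)$ (Theorem 4) and allow it below (Theorem 1), where the margin $\Delta(A)$ is given by (4). Thus, in this class, the convergence claimed in [4] holds exactly when the plant has no strictly dominant simple eigenvalue. We also give an error exponent for rapidly decaying priors and identify cases where it is exact (Theorem 5). Finally, no exponential-family sensor with Fisher information $e^{O(1+|x|^2)}$ permits asymptotic mean-square stabilization (Theorem 3).

The two main tools come from geometric function theory. Sufficiency uses Astala's area distortion theorem [6], [7]. The examples use the phenomenon, discovered by Beurling and Ahlfors [8], that a quasiconformal map can be singular along a line.

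## II. System Model

### A. Dynamics and Sensing

Consider $x_{t+1}=Ax_t+Bu_t$ in $\mathbb R^n$, observed through a memoryless channel $p(y_t|x_t)$. The initial state has a density $p_0$ with finite second moment and finite differential entropy. Inputs are square-integrable functions of $y^t=(y_0,\dots,y_t)$. **Except in Theorem 3, we take $u_t=0$.**

The eigenvalues of $A$, listed with multiplicity, have log-moduli $\mu_1\ge\dots\ge\mu_n>0$, and $R_{\exp}=\sum_i\mu_i$. Logarithms are natural. Put
$$I_t=\sum_{k=0}^tI(x_k;y_k|y^{k-1}),\qquad \mathcal I=\liminf_{t\to\infty}\frac{I_t}{t+1}.$$
The entropy balance of [4] reads
$$I_t=h(x_0)+tR_{\exp}-h(x_t|y^t).\tag{1}$$

**Definition 1 (Exponential-Family Sensor).** The sensor has the form
$$p(y|x)=p_*(y)\exp\big(\tau(y)^Tx-\psi(x)\big),\qquad x\in\mathbb R^n,$$
and the support of the law of $\tau(y)$ is a linear subspace of $\mathbb R^n$.

This includes linear Gaussian sensors and generalized linear models with $\tau(y)=C^Ty$ and $p_*>0$. The function $\psi$ is smooth and convex, and $\nabla^2\psi(x)=\operatorname{Cov}(\tau(y)|x)$ is the Fisher information. The posterior density of $x_t$ is proportional to $\exp(s_t^Tx-U_t(x))$, where
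$$s_t=\sum_{k=0}^t(A^{-k})^T\tau(y_{t-k}),\tag{2}$$
$$U_t(x)=-\log p_0(A^{-t}x)+\sum_{k=0}^t\psi(A^{-k}x).\tag{3}$$

### B. The Margin

Define
$$\Delta(A)=\begin{cases}0,& n\ge2\text{ and }\mu_1=\mu_2,\\[2pt] n\mu_n\dfrac{\mu_1-\mu_2}{\mu_2-\mu_n},&\mu_1>\mu_2>\mu_n,\\[6pt] \infty,& n=1\text{ or }\mu_1>\mu_2=\mu_n.\end{cases}\tag{4}$$
For example, $R_{\exp}+\Delta(A)$ is 5 bits for $\operatorname{diag}(4,4,2)$ and 13 bits for $\operatorname{diag}(16,4,2)$. It is infinite for the less unstable plant $\operatorname{diag}(4,2,2)$.

### C. Definitions and Assumptions

Let $\hat x_t$ and $\Sigma_t$ be the mean and covariance of $x_t$ given $y^t$. The minimum mean-square error is $\mathcal E_t=\mathbb E\operatorname{tr}\Sigma_t$. We study whether $\mathcal E_t\to0$, which is the attractivity part of asymptotic mean-square observability in [4]. Its failure rules out that property. Our positive results assert attractivity only.

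The assumptions of [4] are as follows.

**Assumption 1.** The log-likelihood is $C^2$ in $x$. For some $L\ge1$ and $\alpha>0$, and for all $x,y_0,\dots,y_{L-1}$,
$$\nabla_x^2\sum_{k=0}^{L-1}\log p(y_k|A^{-k}x)\preceq-\alpha I.$$

**Assumption 2.** The function $\log p_0$ is $C^2$, and $\nabla^2\log p_0\preceq\beta I$ for some $\beta$.

**Assumption 3.** For some $\kappa<\infty$, almost surely $\lambda_{\max}(\Sigma_t)\le\kappa\lambda_{\min}(\Sigma_t)$ for all $t$.

Below, $c$ and $C$ are positive constants that may change from line to line. They do not depend on time or on the point considered. We write $f\asymp g$ for $cg\le f\le Cg$, using the semidefinite order for matrices. The unit ball is $\mathbb B$. By Yamamoto's theorem [9], the $i$th singular value of $A^t$ is $e^{\mu_it+o(t)}$. Lemmas 1–6 are proved in the Appendix.

## III. Necessary Conditions

We first show that no criterion based on the rate alone can use a threshold below $R_{\exp}+\Delta(A)$.

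**Theorem 1 (Necessity of the Margin).** Let $0<\epsilon<\Delta(A)$. There are an exponential-family sensor and a Gaussian prior satisfying Assumptions 1–3 such that
$$\lim_{t\to\infty}\frac{I_t}{t+1}=R_{\exp}+\epsilon,\qquad\liminf_{t\to\infty}\mathcal E_t>0.$$

*Proof:* Since $\Delta(A)>0$, the dominant eigenvalue is real and simple. Write it as $\pm a$, with $a=e^{\mu_1}$. A linear change of coordinates affects only the constants in the assumptions. We may therefore take $A=\operatorname{diag}(\pm a,A')$ and write $x=(\zeta,z)\in\mathbb R\times\mathbb R^{n-1}$. Let $x_0=(\zeta_0,z_0)\sim\mathcal N(0,I)$. Set $(\mu_+,\mu_-)=(\mu_2,\mu_n)$ if $n\ge2$, and $(\mu_+,\mu_-)=(0,0)$ if $n=1$.

*Step 1: Parameters.* For an integer $P\ge2$, let $\mathcal Z_P$ be the set of $\zeta\ne0$ for which $\log_a|\zeta|$ has fractional part at most $1/P$. Then $\pi_P=\mathbb P(\zeta_0\in\mathcal Z_P)$ is positive and tends to zero as $P\to\infty$. Choose $P$ so that
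$$b:=\frac{2\epsilon}{n(1-\pi_P)}<\frac{2\Delta(A)}{n}.$$
By (4), this inequality allows us to choose $\gamma_0$ and $\gamma$ with
$$\frac{b}{\mu_1-\mu_+}<\gamma_0<\gamma<\frac{b+2\mu_n}{\mu_1-\mu_-}.\tag{5}$$

Apply Lemma 5 with $N=b/\mu_1<\gamma$. It gives a doubling measure $\nu$, with averages $d(\zeta,r)=\nu([\zeta-r,\zeta+r])/r$. Define
$$\ell(\zeta)=\tfrac12(1+|\zeta|)^{\mu_-/\mu_1},\qquad\rho(x)=|z|+\ell(\zeta),\qquad w(x)=1+d(\zeta,\rho(x)).$$
Adding $|x|^2/2$ to the function from Lemma 6 gives $\Phi\in C^2$ with $\nabla^2\Phi\asymp wI$. Since $\rho\ge1/2$ is Lipschitz, doubling gives $w(x)\asymp w(x')$ for $|x-x'|\le1$. By Lemma 5(a), $w$ grows at most polynomially, and for every integer $k$,
$$w(A^kx)=1+e^{bk}\,d\big(\zeta,\,a^{-k}\rho(A^kx)\big).\tag{6}$$

*Step 2: Backward orbits.* Let $k\ge0$. If $|A^{-k}x|\le2$, then $w(A^{-k}x)\le C$. Otherwise one of two cases holds:

- $a^{-k}|\zeta|\ge1$, and then $\ell(a^{-k}\zeta)\le2e^{-\mu_-k}\ell(\zeta)$;
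- $a^{-k}|\zeta|<1$, and then $\ell(a^{-k}\zeta)\le1\le|A'^{-k}z|$.

In both cases, uniformly in $x$,
$$c\,\rho(x)\le a^k\rho(A^{-k}x)\le e^{(\mu_1-\mu_-)k+o(k)}\rho(x).$$
The left inequality uses $\|A'^k\|\le Ca^k$ and $a^k\ell(a^{-k}\zeta)\ge\ell(\zeta)$. Now (6) and Lemma 5(b) give, for all $x$,
$$w(A^{-k}x)\le C+e^{(\gamma(\mu_1-\mu_-)-b)k+o(k)}\,w(x).$$
Since $\|A^{-k}\|^2=e^{-2\mu_nk+o(k)}$, the last inequality in (5) yields
$$\sum_{k\ge0}\|A^{-k}\|^2w(A^{-k}x)\le Cw(x).$$
Lemma 2 therefore supplies a sensor satisfying Assumptions 1–3, with
$$I_t=tR_{\exp}+\tfrac n2\,\mathbb E\log w(x_t)+O(1),\qquad\mathcal E_t\asymp\mathbb E[1/w(x_t)].\tag{7}$$

*Step 3: Forward orbits.* Almost surely, $a^{-t}\rho(x_t)\le e^{-(\mu_1-\mu_+)t+o(t)}$. Apply (6) and Lemma 5(c). If $\zeta_0\notin\mathcal Z_P$, then $t^{-1}\log w(x_t)\to b$ almost surely. If $\zeta_0\in\mathcal Z_P$, then $w(x_t)\to1$ almost surely, by the first inequality in (5).

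For $t\ge1$ we have $0\le t^{-1}\log w(x_t)\le C+C\log(1+|x_0|)$. Dominated convergence in (7) gives the rate $R_{\exp}+\frac n2b(1-\pi_P)=R_{\exp}+\epsilon$. It also gives $\liminf\mathcal E_t\ge c\,\pi_P>0$. ∎

**Remark 1.** Lemma 2 with $\Phi(x)=|x|^2/2$ gives $\mathcal I=R_{\exp}$ and $\mathcal E_t\asymp1$. So the threshold cannot be lowered when $\Delta(A)=0$ either.

The next example shows that zero margin requires a restriction on the sensor. It is a two-stage measurement in which the first reading sets the gain of the second.

**Theorem 2 (General Sensors).** Let $A=aI$ with $a>1$, in any dimension. There are sensors satisfying Assumptions 1–3 with $\kappa=1$ and Gaussian posteriors, for which $\mathcal I$ is arbitrarily large and $\liminf\mathcal E_t\ge\frac n2(1-a^{-2})$.

*Proof:* Let $x_0\sim\mathcal N(0,I)$ and $N\ge3$. With independent standard Gaussian noises $v',v''$, the sensor outputs
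$$y'=x+v',\qquad y''=\chi(y')\,x+v'',\qquad\chi(y')=\max\{y'_1,0\}^N.$$
The log-likelihood has Hessian $-(1+\chi(y')^2)I$ in $x$. The posterior is therefore Gaussian with covariance $J_t^{-1}I$, where
$$J_t=a^{-2}J_{t-1}+1+\chi(y_t')^2,\qquad J_{-1}=a^2.$$
All three assumptions hold.

If the first coordinate of $x_0$ is negative, then almost surely $\chi(y'_t)=0$ eventually, so $J_t\to(1-a^{-2})^{-1}$. If it is positive, then almost surely $\liminf t^{-1}\log J_t\ge2N\log a$. We have $\mathcal E_t=n\,\mathbb E[1/J_t]$, and (1) gives $I_t=tR_{\exp}+\frac n2\mathbb E\log J_t$. Fatou's lemma yields the error bound and $\mathcal I\ge(1+N/2)R_{\exp}$. ∎

**Remark 2.** Theorems 1 and 2 each contradict [4, Theorem 3]. One may take $B=0$, so the choice of input plays no role. The margin is also distinct from the non-Gaussianity correction of [5]: all posteriors above are log-concave, and those of Theorem 2 are Gaussian. We make no claim about the covariance hypothesis used in [5].

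**Theorem 3 (Obstruction to Asymptotic Stabilizability).** Suppose an exponential-family sensor satisfies $\|\nabla^2\psi(x)\|\le e^{c_0(1+|x|^2)}$ for some $c_0>0$. There is $\delta>0$, depending only on $n$, $c_0$ and $R_{\exp}$, such that $\limsup\mathbb E|x_t|^2\ge\delta$ for every $B$ and every controller.

*Proof:* Define a quantizer by $[x]=0$ for $|x|<1$. For integers $j\ge1$ and $j\le|x|<j+1$, let $[x]$ be a nearest point in a net of $(j+1)\mathbb B$ with mesh $e^{-c_0(1+(j+1)^2)/2}$ and at most $e^{Cj^2}$ points.

The divergence $D(p(\cdot|x)\|p(\cdot|[x]))$ is a second-order Taylor remainder of $\psi$, so it is at most $C|x|^2$. With $h_2$ the binary entropy,
$$I(x_t;y_t|y^{t-1})\overset{(a)}{\le}I(x_t;y_t)\overset{(b)}{\le}H([x_t])+C\,\mathbb E|x_t|^2\overset{(c)}{\le}h_2\big(\mathbb P(|x_t|\ge1)\big)+C\,\mathbb E|x_t|^2,$$
where

- (a) holds because the sensor is memoryless;
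- (b) uses $I(x;y)\le H([x])+I(x;y|[x])$ and the divergence bound;
- (c) holds because describing $j$ and the net point costs at most $Cj^2$ nats.

If $\limsup\mathbb E|x_t|^2<\delta\le1/2$, then $\mathcal I\le h_2(\delta)+C\delta$. On the other hand, $h(x_t|y^t)$ is bounded above, so (1) gives $\mathcal I\ge R_{\exp}$. These bounds conflict for small $\delta$. ∎

The sensors of Theorems 1 and 5(b) have polynomially growing Fisher information. Hence no margin in the zero-input rate can guarantee the stabilization claimed in [4, Theorem 4].

## IV. Sufficient Conditions

### A. The Posterior Precision

Throughout this subsection the sensor is an exponential family and Assumptions 1–3 hold. Take $t$ large. Since $\|A^{-t}\|\to0$, Assumptions 1 and 2 give $\nabla^2U_t\succeq\frac\alpha2I$. Put
$$\Lambda_t(s)=\log\int e^{s^Tx-U_t(x)}\,dx.$$
Then $\hat x_t=\nabla\Lambda_t(s_t)$ and $\Sigma_t=\nabla^2\Lambda_t(s_t)$.

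Let $\mathcal V$ be the support of $\tau(y)$. The range of $\nabla^2\psi$ lies in $\mathcal V$, so Assumption 1 forces $\sum_{k<L}(A^{-k})^T\mathcal V=\mathbb R^n$. The law of $y^t$ is equivalent to a product measure, so by (2) the statistic $s_t$ has full support. By Assumption 3 and continuity, $\nabla^2\Lambda_t(s)$ has condition number at most $\kappa$ for *every* $s$.

The map $\nabla\Lambda_t$ is a diffeomorphism of $\mathbb R^n$, because $\Lambda_t(s)-s^T\xi$ is strictly convex and coercive for each $\xi$. Let $F_t$ be the Legendre transform of $\Lambda_t$, and define the *precision*
$$m_t(\xi)=\lambda_{\min}(\nabla^2F_t(\xi)).$$
Here $\nabla^2F_t(\xi)$ is the inverse covariance of the density proportional to $e^{s^Tx-U_t(x)}$ whose mean is $\xi$. The Brascamp–Lieb inequality [10] bounds this covariance by $\frac2\alpha I$. Thus
$$\tfrac\alpha2I\preceq m_tI\preceq\nabla^2F_t\preceq\kappa\,m_tI.\tag{8}$$

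We need two consequences of Lemma 1, whose notation we now use. Part (a) gives $m_t\asymp r_{U_t}^{-2}$, so part (b) gives $\mathbb E[1/m_t(x_t)\,|\,y^t]\asymp\|\Sigma_t\|$. Combining this with Jensen's inequality, part (c) and Assumption 3, we obtain
$$\mathcal E_t\le C\,\mathbb E[1/m_t(x_t)],\qquad\mathbb E\log m_t(x_t)\ge-\tfrac2nh(x_t|y^t)-C.\tag{9}$$

Next, precision cannot be lost faster than the slowest mode allows. By (3), $U_t(x)-U_{t-k}(A^{-k}x)$ is convex. Hence
$$K_{U_t}(A^k\xi)\subset A^kK_{U_{t-k}}(\xi).$$
Let $t-k$ be large. By Lemma 1(a) and (8), the left side contains a ball of radius $c\,m_t(A^k\xi)^{-1/2}$. The right side lies in $C\,m_{t-k}(\xi)^{-1/2}A^k\mathbb B$, and the smallest semiaxis of $A^k\mathbb B$ is $\|A^{-k}\|^{-1}\le e^{\mu_nk}$. Therefore
$$m_t(A^k\xi)\ge c\,e^{-2\mu_nk}\,m_{t-k}(\xi).\tag{10}$$

### B. Theorems

When $\Delta(A)<\infty$, set $\vartheta=0$ if $\mu_1=\mu_2$, and $\vartheta=(\mu_1-\mu_2)/(\mu_1-\mu_n)$ otherwise. Then $0\le\vartheta<1$ and
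$$\mu_2-\mu_n\vartheta=\mu_1(1-\vartheta),\qquad\Delta(A)=\frac{n\mu_n\vartheta}{1-\vartheta}.\tag{11}$$
Call $p_0$ *rapidly decaying* if $(1+|x|)^Np_0(x)$ is bounded for every $N$. Let $q=2/(\max\{\kappa,3\}-1)$.

**Theorem 4 (Sufficiency of the Margin).** For an exponential-family sensor under Assumptions 1–3, the condition $\mathcal I>R_{\exp}+\Delta(A)$ implies $\mathcal E_t\to0$. If in addition $p_0$ is rapidly decaying, then
$$\limsup_{t\to\infty}\frac1t\log\mathcal E_t\le-\frac{2q}{n}(1-\vartheta)\big(\mathcal I-R_{\exp}-\Delta(A)\big).\tag{12}$$

*Proof:* The hypothesis forces $\Delta(A)<\infty$, so $n\ge2$. We may increase $\kappa$ to at least 3. By (8), Lemma 3 applies to $F_t$ with constants independent of $t$. Write $\bar m_t(S)$ for the mean of $m_t$ on a segment $S$.

Fix $b$ with $\Delta(A)<nb/2<\mathcal I-R_{\exp}$. By (1) and (9), $\mathbb E\log m_t(x_t)\ge bt$ for large $t$. By (11),
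$$\eta:=b(1-\vartheta)-2\mu_n\vartheta=(1-\vartheta)\big(b-\tfrac2n\Delta(A)\big)>0.$$
Let $\sigma_1\ge\dots\ge\sigma_n$ be the singular values of $A^t$, with right singular vectors $v_1,\dots,v_n$. For $H\ge1$, let $\mathcal C_H$ be the cube $\{x:|v_i^Tx|\le H\text{ for all }i\}$.

*Step 1: Precision at scale $\sigma_1$.* Let $S_t^*=[0,A^tv_1]$. The cube $\mathcal C_H$ is a union of segments parallel to $v_1$. Their images under $A^t$ have length $2H\sigma_1$ and lie in $\sqrt nH\sigma_1\mathbb B$. Lemma 3(a) gives
$$\int_{\mathcal C_H}m_t(A^tx)\,dx\le CH^C\,\bar m_t(S_t^*).$$
Let $p_{\rm ref}$ be the probability density proportional to $(1+|x|)^{-N}$, with $N$ large and fixed. Summing over dyadic $H$ and applying Jensen's inequality,
$$\mathbb E\log\frac{m_t(x_t)\,p_{\rm ref}(x_0)}{p_0(x_0)}\le\log\int m_t(A^tx)\,p_{\rm ref}(x)\,dx\le\log\bar m_t(S_t^*)+C.$$
The divergence $D(p_0\|p_{\rm ref})$ is finite, because $x_0$ has finite entropy and second moment. Hence, for all large $t$,
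$$\bar m_t(S_t^*)\ge c\,e^{bt}.\tag{13}$$

*Step 2: Precision at scale $\sigma_2$.* Put $k=\lfloor\vartheta t\rfloor$ and $j=t-k$. Choose a vector $v$ with $|A^tv|=\sigma_2$ and $|A^jv|=\sigma_2\|A^{-k}\|$. By (11),
$$|A^jv|=e^{\mu_2t-\mu_nk+o(t)}=e^{\mu_1j+o(t)}.$$
Take $x\in\mathcal C_H$ and $S=[x,x+v]$. Both $A^jS$ and $S_j^*$ have length $e^{\mu_1j+o(t)}$, and both lie in a ball of radius $He^{\mu_1j+o(t)}$. Consequently
$$\bar m_t(A^tS)\overset{(a)}{\ge}c\,e^{-2\mu_nk}\,\bar m_j(A^jS)\overset{(b)}{\ge}H^{-C}G_t,\qquad G_t=e^{\eta t-o(t)},\tag{14}$$
where

- (a) averages (10) along $S$;
- (b) uses Lemma 3(a) and (13), both at time $j$.

The sequence $G_t$ does not depend on $x$ or $H$. By Lemma 3(a) again, (14) holds up to a constant for every segment of length $\sigma_2$ that starts at $A^tx$.

*Step 3: Pointwise precision.* Slice $\mathcal C_H$ by planes parallel to $v_1$ and $v_2$. The matrix $A^t$ maps each slice onto a $2H\sigma_1\times2H\sigma_2$ rectangle. Cover this rectangle by coplanar discs of radius $\sigma_2$, centered in it, whose total area is at most $C$ times its area. Apply Lemma 3(b) and (14) on each disc, and integrate over the slices. For all $\lambda>0$ this gives
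$$\big|\{x\in\mathcal C_H:m_t(A^tx)\le\lambda\}\big|\le CH^C(\lambda/G_t)^q.$$
Since $1/m_t\le2/\alpha$ and $q\le1$,
$$\int_{\mathcal C_H}\frac{dx}{m_t(A^tx)}\le CH^C\int_0^{2/\alpha}\min\{1,(sG_t)^{-q}\}\,ds\le H^Ce^{-q\eta t+o(t)}.\tag{15}$$

Thus the uniformly bounded functions $1/m_t(A^tx)$ tend to zero in measure on bounded sets. As $x_0$ has a density, (9) gives $\mathcal E_t\to0$. If $p_0$ is rapidly decaying, summing (15) over dyadic $H$ gives $\mathcal E_t\le e^{-q\eta t+o(t)}$. Letting $b$ increase to $\frac2n(\mathcal I-R_{\exp})$ proves (12). ∎

**Remark 3.** The proof explains why three eigenvalues appear in (4). Below the scale $e^{\mu_2t}$, the state is spread over at least two dimensions, and area distortion keeps the precision evenly distributed. Between $e^{\mu_2t}$ and $e^{\mu_1t}$ it is spread only along a line, where precision can concentrate. Inequality (10), governed by $\mu_n$, limits that concentration.

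**Theorem 5 (Sharpness of the Exponent).**

(a) Under all the hypotheses of Theorem 4, including rapid decay, equality holds in (12) if $\mu_1=\mu_2$ and $\kappa\le3$.

(b) Let $n=2$ and $A=e^\mu O$, with $\mu>0$ and $O$ orthogonal. For every $\kappa\ge3$ there is an exponential-family sensor with a Gaussian prior, satisfying Assumptions 1–3 with this $\kappa$, for which $\mathcal I=R_{\exp}+(\kappa-1)\mu$ and equality holds in (12).

*Proof:* For (a), the Gaussian maximum-entropy bound gives $\mathcal E_t\ge\frac n{2\pi e}e^{2h(x_t|y^t)/n}$. By (1), this is the reverse of (12) with $q=1$ and $\vartheta=\Delta(A)=0$.

For (b), take $\Phi(x)=(1+|x|^2)^{(\kappa+1)/2}$ and $w(x)=(1+|x|^2)^{(\kappa-1)/2}$. Then
$$\nabla^2\Phi=(\kappa+1)\,w\left(I+(\kappa-1)\frac{xx^T}{1+|x|^2}\right)$$
has condition number at most $\kappa$. Also $w(A^{-k}x)\le w(x)$, so Lemma 2 applies. The Hessian of the Legendre transform $V$ of $\Phi$ has condition number at most $\kappa$. By Lemma 4, so does $\nabla^2\psi$.

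Positive definite matrices with condition number at most $\kappa$ form a convex cone that is invariant under orthogonal conjugation. By (3), $\nabla^2U_t$ lies in this cone. A second application of Lemma 4 gives Assumption 3 with constant $\kappa$.

Finally, (7) gives $\mathcal I=R_{\exp}+(\kappa-1)\mu$ and
$$\mathcal E_t\ge c\,\mathbb P(|x_t|\le1)\ge c\,e^{-2\mu t}.$$
The right side of (12) equals $-2\mu$. ∎

Thus, for planar plants with $\mu_1=\mu_2$ in this class, $\kappa=3$ is the largest bound on the condition number under which the entropy always gives the true mean-square exponent.

## V. Conclusion

For strictly unstable plants with zero input, the assumptions of [4] do not make $R_{\exp}$ a sufficient information rate. For exponential-family sensors the exact worst-case threshold is $R_{\exp}+\Delta(A)$. For general sensors no finite threshold exists when $A=aI$.

We have not decided the boundary case $\mathcal I=R_{\exp}+\Delta(A)$ when $0<\Delta(A)<\infty$. Also open are the sharpness of (12) beyond Theorem 5, and whether a finite margin suffices for general sensors when $\mu_2>\mu_n$.

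## Appendix: Technical Lemmas

For a convex function $U:\mathbb R^n\to\mathbb R$, define
$$K_U(x)=\{v:U(x+v)+U(x-v)-2U(x)\le1\},\qquad r_U(x)=\sup_{v\in K_U(x)}|v|.$$
This is a functional version of the Macbeath region of a convex body. Adding an affine function to $U$ does not change it.

**Lemma 1.** Let $X$ have density proportional to $e^{s^Tx-U(x)}$, with $U$ convex and differentiable. Let $\xi$ be its mean and $\Sigma$ its covariance. With constants depending only on $n$:

(a) $c\,\Sigma^{1/2}\mathbb B\subset K_U(\xi)\subset C\,\Sigma^{1/2}\mathbb B$;

(b) $\mathbb E\,r_U(X)^2\asymp\|\Sigma\|$;

(c) $|h(X)-\frac12\log\det\Sigma|\le C$ and $|\Sigma^{1/2}(\nabla U(\xi)-s)|\le C$.

*Proof:* Let $f$ be the density of $Z=\Sigma^{-1/2}(X-\xi)$. Every log-concave density with mean zero and identity covariance satisfies
$$f\ge c_1\text{ on }c_1\mathbb B,\qquad f(z)\le C_1e^{-c_1|z|},$$
with constants depending only on $n$ [11], [12]. Hence $\mathbb E\log^2(C_1/f(Z))\le C\int\sqrt f\le C$. The concave function $\log f$ is bounded on $c_1\mathbb B$, so its gradient at zero is bounded. These two facts give (c).

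For $x=\xi+\Sigma^{1/2}z$ we have $K_U(x)=\Sigma^{1/2}\{v:\delta_z(v)\le1\}$, where
$$\delta_z(v)=\log\frac{f(z)^2}{f(z+v)f(z-v)}\ge2c_1|v|-2\log\frac{C_1}{f(z)}.$$
So $\{\delta_z\le1\}$ lies in a ball of radius $C(1+\log(C_1/f(z)))$. If $|z|,|v|\le c_1/2$, then $\delta_z(v)\le C$. Since $\delta_z$ is convex and vanishes at zero, $\{\delta_z\le1\}$ contains $c\mathbb B$ whenever $|z|\le c_1/2$. Taking $z=0$ proves (a). Averaging over $Z$, with $\mathbb P(|Z|\le c_1/2)\ge c$, proves (b). ∎

**Lemma 2.** Let $\Phi\in C^2(\mathbb R^n)$ satisfy $\nabla^2\Phi\asymp wI$, where $w\ge1$ is continuous, $w(x)\asymp w(x')$ for $|x-x'|\le1$, and
$$\sum_{k\ge0}\|A^{-k}\|^2w(A^{-k}x)\le Cw(x).$$
Let $V$ be the Legendre transform of $\Phi$, and let $x_0\sim\mathcal N(0,I)$. Then $p(y|x)=e^{y^Tx-V(y)-\psi(x)}$, with $\psi$ the normalizer, is an exponential-family sensor. It satisfies Assumptions 1–3, the relation $\nabla^2\psi\asymp wI$, and (7).

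*Proof:* We use the following observation twice. If $U$ is convex and $\nabla^2U\asymp\lambda I$ on a ball of radius $c\lambda^{-1/2}$ about $x$, then $K_U(x)$ lies between two balls of radii $\asymp\lambda^{-1/2}$. Indeed, the second difference is $\asymp\lambda|v|^2$ for $|v|\le c\lambda^{-1/2}$, and by convexity it grows at least linearly beyond.

The function $V$ is finite and superlinear, so $\psi$ is finite. Fix $x$, let $\bar y=\mathbb E[y|x]$, and put $x'=\nabla V(\bar y)$. The image of $x'+\mathbb B$ under $\nabla\Phi$ contains $\bar y+c\,w(x')\mathbb B$. On this ball $\nabla^2V\asymp I/w(x')$. The observation and Lemma 1(a) give $\operatorname{Cov}(y|x)\asymp w(x')I$. Lemma 1(c) then gives $|x'-x|\le C$. Thus $\nabla^2\psi\asymp wI$, and Assumption 1 holds with $L=1$. Assumption 2 is clear.

By (3) and the summability hypothesis, $\nabla^2U_t\asymp wI$ uniformly in $t$. The observation and Lemma 1(a) give $r_{U_t}\asymp w^{-1/2}$ and $\Sigma_t\asymp I/w(\hat x_t)$. This proves Assumption 3, and Lemma 1(b) gives the error formula in (7). Finally,
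$$|\log w(x_t)-\log w(\hat x_t)|\le C(1+|x_t-\hat x_t|),$$
and the right side has bounded mean. Lemma 1(c) and (1) give the information formula. ∎

Convex functions with quasiconformal gradients were studied by Kovalev and Maldonado [13]. We need only the following consequence of two standard theorems.

**Lemma 3.** Let $n\ge2$, $\kappa>1$ and $F\in C^2(\mathbb R^n)$. Suppose $m=\lambda_{\min}(\nabla^2F)$ has a positive lower bound and $\nabla^2F\preceq\kappa mI$. Write $\bar m(S)$ for the mean of $m$ on a segment $S$. With constants depending only on $n$ and $\kappa$:

(a) If $\Theta\ge1$, and $S,S'$ lie in a ball of radius $r$ and have lengths at least $r/\Theta$, then $\bar m(S)\le C\Theta^C\bar m(S')$.

(b) If $S$ is a radius of a two-dimensional disc $D$, then for all $\theta>0$,
$$|\{x\in D:m(x)\le\theta\,\bar m(S)\}|\le C\theta^{2/(\kappa-1)}|D|.$$

*Proof:* The map $f=\nabla F$ is a diffeomorphism of $\mathbb R^n$ whose derivative has condition number at most $\kappa$. It is therefore quasiconformal. Since $n\ge2$, it is quasisymmetric with a power bound [14, Ch. 11]: for $\Theta\ge1$,
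$$|x-x''|\le\Theta|x-x'|\ \Longrightarrow\ |f(x)-f(x'')|\le C\Theta^C|f(x)-f(x')|.$$
For $S=[x,x']$, integrating the Hessian gives
$$\bar m(S)\le\frac{|f(x)-f(x')|}{|x-x'|}\le\kappa\,\bar m(S).$$
Apply quasisymmetry with $[x,x']=S'$ and $x''$ each endpoint of $S$. This proves (a).

For (b), let $\tilde f$ be the gradient of the restriction of $F$ to the plane of $D$. Its derivative has singular values in $[m,\kappa m]$, so it is a $\kappa$-quasiconformal homeomorphism of that plane. Astala's theorem [6], [7, Sec. 13.1] states that for every such map, every disc $D$ and every measurable $E\subset D$,
$$\frac{|\tilde f(E)|}{|\tilde f(D)|}\ge c\left(\frac{|E|}{|D|}\right)^{\kappa}.$$
Let $E$ be the set in (b). Then $|\tilde f(E)|\le\kappa^2\theta^2\bar m(S)^2|E|$. By (a), every radius of $D$ has mean at least $c\,\bar m(S)$. So $\tilde f(D)$ contains a disc of area $c\,\bar m(S)^2|D|$. It follows that $(|E|/|D|)^{\kappa-1}\le C\theta^2$. ∎

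The next proof uses the $L^2$ duality method, as in [15].

**Lemma 4.** Let $X$ have density $e^{-U}$, where $U$ is smooth and $\nabla^2U$ is everywhere positive definite with condition number at most $\kappa$. Then $\operatorname{Cov}(X)$ has condition number at most $\kappa$.

*Proof:* Put $m=\lambda_{\min}(\nabla^2U)$. For nonzero $\varphi\in C_c^\infty$ define
$$\mathcal Q(\varphi)=\mathbb E[|\nabla\varphi|^2+m\varphi^2],\qquad\Gamma=\sup_\varphi\frac{(\mathbb E\varphi)^2}{\mathcal Q(\varphi)}.$$
Fix a unit vector $v$ and let $Y=v^T(X-\mathbb EX)$. It suffices to show that $\Gamma/\kappa\le\mathbb EY^2\le\Gamma$.

Integration by parts gives $\mathbb E\varphi=\mathbb E[Y(\varphi\,\partial_vU-\partial_v\varphi)]$ and
$$\mathbb E(\varphi\,\partial_vU-\partial_v\varphi)^2=\mathbb E[(\partial_v\varphi)^2+\varphi^2\partial_v^2U]\le\kappa\,\mathcal Q(\varphi).$$
The Cauchy–Schwarz inequality yields the lower bound.

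Let $\mathcal L\varphi=\operatorname{tr}\nabla^2\varphi-\nabla U^T\nabla\varphi$. Then $\mathbb E[Y\mathcal L\varphi]=-\mathbb E\,\partial_v\varphi$, and Bochner's identity gives
$$\mathbb E(\mathcal L\varphi)^2=\mathbb E\big[\|\nabla^2\varphi\|_F^2+\nabla\varphi^T\nabla^2U\,\nabla\varphi\big]\ge\mathcal Q(\partial_v\varphi).$$
Hence $(\mathbb E[Y\mathcal L\varphi])^2\le\Gamma\,\mathbb E(\mathcal L\varphi)^2$. The functions $\mathcal L\varphi$ are dense among the mean-zero functions in $L^2(e^{-U})$ [15]. This yields the upper bound. ∎

The measure below adapts the classical digit construction of singular doubling measures.

**Lemma 5.** Let $a>1$, let $0<N,\gamma_0<\gamma$, and let $P\ge2$ be an integer. There is a symmetric nonatomic measure $\nu$ on $\mathbb R$ whose averages $d(\zeta,r)=\nu([\zeta-r,\zeta+r])/r$ satisfy:

(a) $d(a\zeta,ar)=a^Nd(\zeta,r)$ and $d(\zeta,r)\le C(|\zeta|+r)^{1+N}/r$;

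(b) $d(\zeta,r)\le C(r/r')^\gamma d(\zeta,r')$ for $0<r'\le r$, so that $\nu$ is doubling;

(c) as $r\to0$, $d(\zeta,r)$ has a finite positive limit for $\zeta\notin\mathcal Z_P\cup\{0\}$, and $d(\zeta,r)=O(r^{\gamma_0})$ for Lebesgue-almost every $\zeta\in\mathcal Z_P$.

*Proof:* Choose an integer $Q$ with $(1+\gamma)(1-3/Q)>1+\gamma_0$. Give the base-$Q$ digits $0$ and $Q-1$ probability $1/Q$ each. Give the digits $2,\dots,Q-2$ probability $Q^{-1-\gamma}$ each, and give the remaining probability to the digit $1$.

On each interval $[jP,jP+1]$, $j\in\mathbb Z$, let $\omega$ be the law of $jP$ plus a number with independent digits of this distribution. Elsewhere let $\omega$ be Lebesgue measure. Denote its averages by $d_\omega$.

Each $Q$-adic interval carries at least a fraction $Q^{-1-\gamma}$ of the mass of its parent. Adjacent $Q$-adic intervals of equal length have masses within a factor $Q^{1+\gamma}$. Indeed, after the first differing digit, their digits are all $Q-1$ and all $0$, respectively, and these have probability $1/Q$. The two facts give (b) for $\omega$.

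For Lebesgue-almost every $u$, the digits $2,\dots,Q-2$ have total frequency $1-3/Q$. Hence $d_\omega(u,r)=O(r^{\gamma_0})$ almost everywhere on the intervals $[jP,jP+1]$.

On $(0,\infty)$, let $\nu$ be the image of $a^{(1+N)u/P}\omega(du)$ under $u\mapsto a^{u/P}$, and extend it symmetrically. Periodicity of $\omega$ gives $\nu(aE)=a^{1+N}\nu(E)$, which proves (a). Moreover,
$$d(\zeta,r)\asymp\begin{cases}|\zeta|^N\,d_\omega(P\log_a|\zeta|,\ r/|\zeta|),&r\le|\zeta|/2,\\ r^N,&r\ge|\zeta|/2.\end{cases}$$
Since $N<\gamma$, (b) holds in each range, and hence across both. The first line gives (c) on $\mathcal Z_P$. Off $\mathcal Z_P\cup\{0\}$, the measure $\nu$ has a continuous positive density. ∎

The last lemma uses the Gaussian form of the Beurling–Ahlfors extension due to Kovalev and Onninen [16], after smoothing at a variable scale.

**Lemma 6.** Let $\nu$ be as in Lemma 5, and let $\ell:\mathbb R\to[1/2,\infty)$ be $\frac12$-Lipschitz. There is $\Phi_0\in C^2(\mathbb R\times\mathbb R^{n-1})$ with
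$$\nabla^2\Phi_0(\zeta,z)\asymp d(\zeta,|z|+\ell(\zeta))\,I.$$

*Proof:* The function $\varphi(\zeta)=d(\zeta,\ell(\zeta))$ is continuous and has polynomial growth. We claim that for all $r>0$,
$$\frac1r\int_\zeta^{\zeta+r}\varphi\asymp d(\zeta,r+\ell(\zeta)),\tag{16}$$
and likewise on $[\zeta-r,\zeta]$.

If $r\le\ell(\zeta)$, then $\ell$ stays between $\frac12\ell(\zeta)$ and $\frac32\ell(\zeta)$ on the interval, and doubling gives (16). If $r>\ell(\zeta)$, set $\zeta^{(0)}=\zeta$ and $\zeta^{(i+1)}=\zeta^{(i)}+\ell(\zeta^{(i)})$. By the first case, the integral of $\varphi$ over each $[\zeta^{(i)},\zeta^{(i+1)}]$ is comparable to the $\nu$-mass of that interval. Choose $i\ge1$ with $\zeta^{(i)}\le\zeta+r<\zeta^{(i+1)}$. Then $\zeta^{(i+1)}-\zeta\le\frac52(\zeta^{(i)}-\zeta)$, so summation and doubling give (16). The interval on the left is treated in the same way. In particular, $\varphi\,d\zeta$ is doubling.

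Let $f''=\varphi$, and put
$$\Phi_0(\zeta,z)=\mathbb E f(\zeta+z^TG),\qquad G\sim\mathcal N(0,I_{n-1}).$$
At $z=0$ the Hessian is $\varphi(\zeta)I$, which also covers $n=1$. For $z\ne0$, decompose a unit direction into a component $v_0$ along the $\zeta$-axis, a component $v_1$ along $z$, and an orthogonal component of length $v_2$. With $g\sim\mathcal N(0,1)$, the second derivative in this direction is
$$\mathbb E\Big[\varphi(\zeta+|z|g)\big((v_0+v_1g)^2+v_2^2\big)\Big].$$
The quadratic factor is at most $1+g^2$. It is at least $1$ on all of $[1,2]$ or on all of $[-2,-1]$. By (16) and doubling, for each integer $j$ the integral $\int_j^{j+1}\varphi(\zeta+|z|g)\,dg$ is within a factor $C(1+|j|)^C$ of $d(\zeta,|z|+\ell(\zeta))$. Summing against the Gaussian density proves both bounds. ∎
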